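# On the termination of spatial branch-and-bound without restriction of the right-hand side: a series test for almost every root box

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best-first spatial branch-and-bound method that looks for feasible points only at box midpoints may run forever. Kirst and Füllner prevent this by selection steps based on restriction of the right-hand side. We ask when these steps can be omitted if the subdivision starts from a generic root box that encloses the given one. We consider feasible problems with continuous data whose global minimizers form a null set, arbitrary monotone and convergent lower bounds, and tie-breaking by age. In this setting we prove a zero–one law. If an explicit series diverges, then for almost every root box the method terminates for all positive tolerances. If it converges, then for almost every root box the method runs forever for all small tolerances. Divergence for all such bounding procedures is equivalent to a Wiener-type condition at the minimizers. For $C^2$ constraints with nonzero active gradients, this condition is exactly the Mangasarian–Fromovitz constraint qualification. We also find the criterion for uniformly random test points, which succeed on a strictly larger class of instances.

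**Keywords** global optimization · branch-and-bound · upper bounding procedure · constraint qualification · zero–one law

**Mathematics Subject Classification** 90C26 · 60F20 · 11K60

## 1 Introduction

We study whether the simplest upper bounding procedure makes a spatial branch-and-bound method terminate. The problems have the form

$$P(B):\quad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad x\in B,$$

where $I$ is finite, $B\subset\mathbb R^n$ is a compact box with nonempty interior, and all functions are continuous on $B$. The feasible set $M$ is assumed to be nonempty. We write $v^*$ for the minimal value and $M^*$ for the set of global minimizers.

The classical method [9] selects a box with the smallest lower bound, bisects it, and tests the midpoints of the two halves. Feasible midpoints supply upper bounds, and the method stops when the gap is at most a tolerance $\varepsilon_v>0$. Nearly feasible points must be rejected, since their values can lie far below $v^*$ [13]. The lower bounds converge under standard assumptions, but the upper bounds need not. In [12, Example 2], adapted from [13], no tested midpoint is ever feasible.

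The literature responds by changing the method. Kirst, Stein and Steuermann [13] move iterates along Mangasarian–Fromovitz directions, at the cost of a linear program per iteration. Other procedures verify that a box contains a feasible point [7, 8, 11], use a filter [6], or work with an improvement function [17]. Closest to our work, Kirst and Füllner [12] keep the midpoints and change the selection rule. Following an idea of Mitsos [14], they periodically select only among boxes that may meet the set $\{g_i\le-\delta,\ i\in I\}$, and they drive $\delta$ to zero. They prove termination when every global minimizer is a limit of Slater points.

These results do not say when the classical method itself works. It terminates on several test problems in [12], and the minimizer of the counterexample lies on a face of $B$, where it is aligned with every subdivision grid. This suggests the following question.

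> If the subdivision starts from a generic box $R\supseteq B$, for which problems does the classical method terminate without restricted selection?

The problem $P(B)$ is not perturbed here. Only the grid moves. For monotone and convergent lower bounds and tie-breaking by age, we obtain the answers below. In the first three items, the assertions of non-termination assume that $M^*$ has measure zero.

- Termination for all tolerances occurs for almost every root box or for almost none, according as an explicit series diverges or converges (Theorem 7).
- For uniformly random test points, an integral takes the place of the series (Theorem 8).
- Almost sure termination under every such bounding procedure is equivalent to $\int_M\|x-x^*\|^{-n}dx=\infty$ for all $x^*\in M^*$ (Corollary 9). For $C^2$ constraints with nonzero active gradients, this is the Mangasarian–Fromovitz constraint qualification, MFCQ (Proposition 10).
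- Genericity cannot be replaced by a fixed choice. Any root box, together with any preassigned test sets of bounded size, fails with interval bounds on some regular linear program in two variables (Proposition 11).

In particular, the counterexample of [12] disappears for almost every root box. On the other hand, there are polynomial problems covered by [12] on which the classical method fails for almost every root box. We are not aware of an earlier necessary and sufficient condition for this method. Work on the cluster problem [4, 10] counts the boxes near a minimizer once a good upper bound is available, whereas we ask whether these boxes ever produce one.

The main tool is a Borel–Cantelli theorem for dyadic product grids and arbitrary Borel targets (Proposition 6). The second-moment method and the use of a second random parameter to reduce correlations are classical in metric number theory [2, Ch. VII], [16]. Here all levels are generated by the same $2n$ numbers, and points of one level share coordinates. As a result, volume is the wrong measure of a target. We use a weighted $n$-dimensional variant of the *thickness* studied by Vershik, Zatitskiy and Petrov [18]. The resulting series resembles Wiener's test in potential theory [19].

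Section 2 introduces the quantities in the criterion, and Sect. 3 describes the method. The criteria are proved in Sect. 4, related to constraint qualifications in Sect. 5, and evaluated on examples in Sect. 6. Section 7 contains final remarks, and Appendix A shows why the root box has to be generic.

We write $\|\cdot\|$ for the maximum norm, $Q(x,r)=x+[-r,r]^n$, and $\lambda$ for Lebesgue measure. The *width* $w(X)$ of a box is the length of a longest edge. "Almost every box" refers to Lebesgue measure on the $2n$ bounds.

## 2 Preliminaries and assumptions

### 2.1 Lower bounding procedures

We use the requirements that [12, 13] place on $M$-dependent lower bounding procedures.

**Definition 1** A map $\ell$ from the sub-boxes of $B$, including degenerate ones, to $\mathbb R\cup\{+\infty\}$ is *admissible* if it is

- *valid:* $\ell(X)\le f(x)$ for all $x\in M\cap X$;
- *monotone:* $X'\subseteq X$ implies $\ell(X')\ge\ell(X)$;
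- *convergent:* if nested boxes $X_j$ shrink to a point $x$, then $\ell(X_j)$ tends to $f(x)$ for $x\in M$ and to $+\infty$ otherwise.

Throughout, $\ell$ is admissible. For an arbitrary box $X\subset\mathbb R^n$ we put $\ell(X):=\ell(X\cap B)$, with $\ell(\emptyset):=+\infty$. This extension keeps all three properties.

### 2.2 Critical boxes

The next definition identifies the boxes that best-first search selects for a generic root box. Its two cases account for ties at the value $v^*$.

**Definition 2** The procedure $\ell$ is *eventually tight* if $\ell(X)\ge v^*$ for all boxes of sufficiently small width. In that case a box $X$ is *critical* if $\ell(X)\le v^*$. Otherwise it is *critical* if $\ell(X)<v^*$. We put

$$\varrho(x):=\inf\{r>0\mid Q(x,r)\text{ is critical}\},\qquad S_k:=\{x\in M\mid \varrho(x)\le 2^{-k}\},\quad k\in\mathbb Z.$$

A box containing a critical box is critical. Hence

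$$x\in X,\ X\text{ critical}\ \Longrightarrow\ \varrho(x)\le w(X),\tag{1}$$

$$Q(x,\varrho(x))\subset\operatorname{int}X\ \Longrightarrow\ X\text{ critical}.\tag{2}$$

**Lemma 1** *The function $\varrho$ is finite and 1-Lipschitz. It has a zero, and all its zeros belong to $M^*$.*

*Proof* If $\ell$ is eventually tight, every minimizer is a zero. Otherwise there are critical boxes of arbitrarily small width. They meet $B$ and therefore accumulate at some point $z$. Every cube $Q(z,r)$ with $r>0$ contains one of them, so $\varrho(z)=0$.

Finiteness and the Lipschitz property follow from $Q(x,r)\subseteq Q(y,r+\|x-y\|)$. Finally, if $\varrho(z)=0$, then $\ell(Q(z,1/j))\le v^*$ for all $j$. Convergence of $\ell$ gives $z\in M$ and $f(z)\le v^*$. □

In particular, the sets $S_k$ are compact. For bounds with an error of exactly first order, they are comparable to sublevel sets of $f$.

**Lemma 2** *Let $f$ be $L$-Lipschitz, and suppose that for some $C>0$*

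$$\ell(X)\ge \min_X f-Cw(X)\quad\text{for all boxes }X\subseteq B.\tag{3}$$

*Then $\varrho\ge (f-v^*)/(L+2C)$ on $M$. If, in addition, there is $c>0$ with $\ell(X)\le\min_{M\cap X}f-cw(X)$ for all boxes $X\subseteq B$ meeting $M$, then $\varrho\le (f-v^*)/c$ on $M$.*

*Proof* For $x\in M$, the box $X=Q(x,r)\cap B$ satisfies $\min\{r,w(B)\}\le w(X)\le 2r$. If it is critical, then $v^*\ge\ell(X)\ge f(x)-(L+2C)r$, which proves the first claim. Under the additional hypothesis, $\ell(X)<v^*$ whenever $(f(x)-v^*)/c<r\le w(B)$. Since $B$ is critical, we also have $\varrho(x)\le w(B)$. Together these give the second claim. □

### 2.3 A content for product grids

For $J\subseteq[n]:=\{1,\dots,n\}$ let $\pi_J:\mathbb R^n\to\mathbb R^J$ be the coordinate projection. The space $\mathbb R^\emptyset$ is a single point of measure one.

**Definition 3** For a bounded Borel set $E\subset\mathbb R^n$ and $k\in\mathbb Z$, let

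$$\kappa_k(E):=\inf\Big\{\sum_{J\subseteq[n]}2^{k|J|}\lambda(A_J)\ \Big|\ A_J\subseteq\mathbb R^J\text{ Borel},\ E\subseteq\bigcup_J\pi_J^{-1}(A_J)\Big\}.$$

With the convention $0^{-n}=\infty$, we put

$$\mathcal K:=\sum_{k\ge0}\kappa_k(S_k),\qquad \mathcal J:=\int_M\varrho(x)^{-n}\,dx.$$

Both quantities depend only on $P(B)$ and $\ell$. The content $\kappa_k$ is monotone and satisfies

$$\kappa_k\le\kappa_{k+1}\le2^n\kappa_k,\qquad \kappa_k(E)\le\min\{1,2^{kn}\lambda(E)\}.$$

Thus divergence of $\mathcal K$ is unaffected if $S_k$ is replaced by $S_{k+c}$ for a fixed integer $c$. The same holds if $\varrho$ is replaced by a function that agrees with it on $M$ up to constant factors.

For a Borel function $\psi\ge0$ on $M$, summing a geometric series under the integral gives

$$\sum_{k\ge0}2^{kn}\lambda\{x\in M\mid\psi(x)\le2^{-k}\}=\infty\iff\int_M\psi^{-n}dx=\infty.\tag{4}$$

In particular, $\mathcal K=\infty$ implies $\mathcal J=\infty$.

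We need a dual description of $\kappa_k$. For a Borel function $\varphi\ge0$, let $\varphi_J$ be the function on $\mathbb R^J$ obtained by integrating out the other coordinates. Thus $\varphi_{[n]}=\varphi$ and $\varphi_\emptyset=\int\varphi$. We call $\varphi$ *$k$-spread on $E$* if it vanishes outside $E$ and $\varphi_J\le2^{k|J|}$ almost everywhere for every $J$. The next proof is a continuous version of the familiar argument that a maximal matching yields a vertex cover.

**Lemma 3** *Let $E$ be a bounded Borel set. Every $k$-spread function on $E$ satisfies $\int\varphi\le\kappa_k(E)$, and one of them satisfies $\int\varphi\ge2^{-n-1}\kappa_k(E)$. If $E$ lies in a cube of width $2^{-k}$, then $\kappa_k(E)=2^{kn}\lambda(E)$.*

*Proof* For every cover as in Definition 3,

$$\int\varphi\le\sum_J\int_{A_J}\varphi_J\le\sum_J2^{k|J|}\lambda(A_J).$$

The $k$-spread functions form a nonempty, bounded, closed and convex subset of $L^2(E)$. By weak compactness one of them, $\varphi$, has maximal integral. Put

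$$A_J:=\{\varphi_J\ge\tfrac12\,2^{k|J|}\},\qquad E':=E\setminus\bigcup_J\pi_J^{-1}(A_J).$$

The function $(\mathbf 1_{E'})_J$ is bounded and vanishes on $A_J$. So $\varphi+\eta\mathbf 1_{E'}$ is $k$-spread for small $\eta>0$, and maximality forces $\lambda(E')=0$. Adding $E'$ to $A_{[n]}$ gives a cover of $E$. Each of its $2^n$ terms satisfies $2^{k|J|}\lambda(A_J)\le2\int\varphi$, which proves the second claim.

If $E$ lies in a cube of width $2^{-k}$, then $2^{kn}\mathbf 1_E$ is $k$-spread. This gives the last claim. □

## 3 Spatial branch-and-bound with an enlarged root box

A *root box* is a box $R=\prod_i[a_i,a_i+s_i]$ that contains $B$. Repeated bisection along a longest edge, with the smallest index chosen in case of ties, defines an infinite binary tree $\mathcal T(R)$.

---

**Algorithm 1** Best-first search with midpoint tests

**Input:** a root box $R$ and a tolerance $\varepsilon_v>0$.

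**Initialization:** $\mathcal L=\{R\}$, $u_0=+\infty$, $\widehat v_0=-\infty$, $j=1$.

**While** $u_{j-1}-\widehat v_{j-1}>\varepsilon_v$:

1. Among the boxes in $\mathcal L$ with the smallest value of $\ell$, select the oldest.
2. Remove it from $\mathcal L$, and append those of its two children for which $\ell<\infty$.
3. Test the midpoints of both children for membership in $M$. Let $u_j$ be the minimum of $u_{j-1}$ and the objective values of the feasible ones.
4. Delete all boxes with $\ell>u_j$. Set $\widehat v_j=\min_{X\in\mathcal L}\ell(X)$ and increment $j$.

---

For $R=B$ this is the method of [12] with normal selection only and a specified tie rule. For larger $R$, bounds are computed on $X\cap B$, while the test point is the midpoint of $X$. Points outside $B$ are rejected, so no function is evaluated outside its domain.

We say that the method *succeeds* for $R$ if it terminates for every $\varepsilon_v>0$. Otherwise it *fails*, and then it runs forever for all sufficiently small $\varepsilon_v$.

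We analyze the infinite run obtained by ignoring the stopping rule. A box containing a minimizer is never discarded. Hence $\mathcal L$ is never empty and every selected box satisfies $\ell\le v^*$. In particular, the sequence of selected boxes does not depend on the test points. The children of selected boxes are called *tested*.

We say that a box has *level* $k$ if $2^{-k-1}<w(X)\le2^{-k}$. Write $s_i=2^{e_i}t_i$ with $e_i\in\mathbb Z$ and $t_i\in(\frac12,1]$. For $k\ge0$ and $\omega\in\{0,1\}^n$, the *$(k,\omega)$-grid* has the vertex $a$ and cells with edge lengths $2^{-k-\omega_i}t_i$. Its midpoints form the set

$$G_k^\omega:=\prod_{i=1}^n\Big(a_i+2^{-k-\omega_i}t_i\big(\mathbb Z+\tfrac12\big)\Big),\qquad G_k:=G_k^0 .$$

**Lemma 4** *Let $k\ge0$ and $2^{-k}<\min_is_i$. The cells of the $(k,0)$-grid contained in $R$ cover $R$ and belong to $\mathcal T(R)\setminus\{R\}$. Every box of level $k$ in $\mathcal T(R)$ is a cell of some $(k,\omega)$-grid.*

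*Proof* An edge of length at most $2^{-k}$ is not bisected while a longer edge is present. On every branch, the first box of width at most $2^{-k}$ therefore has the edge lengths $2^{-k}t_i$. A box of level $k$ lies on a branch between this box and the corresponding one for $k+1$. □

Fix a zero $z$ of $\varrho$. We call $R$ *regular* if $z$ lies on the boundary of no box in $\mathcal T(R)$. This excludes countably many hyperplanes in the space of parameters $(a,s)$, so almost every root box is regular.

**Lemma 5** *Suppose that Step 3 uses an arbitrary finite set of test points in each tested box.*

*(a) For every root box, $\widehat v_j\uparrow v^*$. If only finitely many test points are feasible and none lies in $M^*$, the method fails.*

*(b) For a regular root box, the selected boxes are exactly the critical boxes of $\mathcal T(R)$. If infinitely many tested boxes have a feasible test point, the method succeeds.*

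*Proof* (a) The values $\widehat v_j$ are nondecreasing and at most $v^*$. By König's lemma the selected boxes contain an infinite branch, which shrinks to a point $x$. The bounds on this branch are at most $v^*$. Hence $x\in M$, and they converge to $f(x)\ge v^*$. This proves $\widehat v_j\uparrow v^*$. Under the stated hypothesis $\inf_ju_j>v^*$, so the method fails.

(b) The list always contains a box with $z$ in its interior, and this box is critical by (2). Hence every selected box is critical.

Conversely, let $X\ne R$ be a critical box of the tree. Its parent is critical and, by induction on the depth, is selected. So $X$ enters the list and is never deleted in Step 4. If $\ell(X)<v^*$, then $X$ is selected eventually because $\widehat v_j\to v^*$. If $\ell(X)=v^*$, then $\ell$ is eventually tight. A box selected while $X$ waits is either older than $X$ or one of the finitely many boxes of the tree with $\ell<v^*$. So $X$ is selected in this case too.

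Finally, let $x_\nu$ be feasible test points of distinct tested boxes. The parents of these boxes are critical and their widths tend to zero, so $\varrho(x_\nu)\to0$ by (1). By Lemma 1 all cluster points of $(x_\nu)$ lie in $M^*$. Therefore $u_j\to v^*$. □

The parent of a box of level $k$ has width at most $2^{1-k}$. For regular $R$, (1) and Lemma 5 thus give

$$X\text{ tested and of level }k\ \Longrightarrow\ M\cap X\subseteq S_{k-1}.\tag{5}$$

## 4 Proof of the termination criteria

### 4.1 Hitting arbitrary sets with dyadic grids

Let $t_1,\dots,t_n,\theta_1,\dots,\theta_n$ be independent random variables. Each $t_i$ has density $1/(t\ln2)$ on $(\frac12,1]$, and each $\theta_i$ is uniform on $[0,1)$. Put $a_i=t_i\theta_i$, and denote the law of $(a,t)$ by $\mathbb P$.

The grids depend on $a_i$ only modulo $t_i$, and $\mathbb P$ is equivalent to Lebesgue measure on $\{(a,t)\mid 0\le a_i<t_i,\ \frac12<t_i\le1\}$. Moreover, there are only countably many exponent vectors $e$. Hence a $\mathbb P$-almost sure property of the grids holds for almost every root box.

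**Proposition 6** *Let $E_0,E_1,\dots$ be bounded Borel subsets of $\mathbb R^n$.*

*(a) For every $k\ge0$,*

$$\mathbb P\big(G_k^\omega\cap E_k\neq\emptyset\text{ for some }\omega\big)\le8^n\kappa_k(E_k).$$

*(b) There is a constant $C_n$, depending only on $n$, such that for every finite set $K\subset\mathbb N_0$,*

$$\mathbb P\big(G_k\cap E_k=\emptyset\text{ for all }k\in K\big)\le\frac{C_n}{\sum_{k\in K}\kappa_k(E_k)}.$$

*Proof* (a) Given $t$, the set $\pi_J(G_k^\omega)$ is a uniformly shifted lattice with spacings larger than $2^{-k-2}$. The expected number of its points in a Borel set $A_J$ is at most $4^n2^{k|J|}\lambda(A_J)$. Sum over a cover of $E_k$ and over the $2^n$ vectors $\omega$, and take the infimum over covers.

(b) We use the second-moment method.

*Step 1: Riemann sums.* By Lemma 3 there are $k$-spread functions $\varphi^k$ on $E_k$ with

$$m_k:=\int\varphi^k\ge2^{-n-1}\kappa_k(E_k).$$

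Note that $m_k\le1$. Let $\nu_{k,i}$ be the measure that gives mass $2^{-k}t_i$ to each point of $a_i+2^{-k}t_i(\mathbb Z+\frac12)$, and define

$$Z_k:=\int\varphi^k\,d(\nu_{k,1}\otimes\dots\otimes\nu_{k,n}).$$

Given $t_i$, the mean of $\nu_{k,i}$ is Lebesgue measure. Hence $\mathbb EZ_k=m_k$. Moreover, $Z_k=0$ if $G_k$ misses $E_k$.

*Step 2: Correlations in one coordinate.* We drop the index $i$ and let $k\le l$. Seen from an atom $x$ of $\nu_k$, the atoms of $\nu_l$ form the set $x+2^{-l}t\Lambda$, where

$$\Lambda=\mathbb Z\ \text{ if }k=l,\qquad\Lambda=\mathbb Z+\tfrac12\ \text{ if }k<l.$$

Averaging over $\theta$ shows that, for Borel functions $F\ge0$,

$$\mathbb E\iint F\,d\nu_k\,d\nu_l=\int_{\mathbb R}\sum_{\mu\in\Lambda}\mathbb E\big[2^{-l}t\,F(x,x+2^{-l}t\mu)\big]\,dx .$$

The term $\mu=0$ occurs only for $k=l$, and it contributes at most $2^{-k}\int F(x,x)\,dx$. For $\mu\ne0$, the substitution $y=x+2^{-l}t\mu$ turns the expectation into

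$$\frac1{|\mu|\ln2}\int_{\{y\,\mid\,2^l(y-x)/\mu\in(1/2,1]\}}F(x,y)\,dy .$$

These terms add up to $\iint F(x,y)H(2^l|x-y|)\,dx\,dy$, where

$$H(\tau):=\frac1{\ln2}\sum_{\mu\in\Lambda,\ \tau\le\mu<2\tau}\frac1\mu,\qquad\tau>0 .$$

The first term of this sum, if there is one, is at most $\min\{2,1/\tau\}$. The others add up to at most $\int_\tau^{2\tau}d\mu/\mu=\ln2$. Since $1/\ln2<3/2$,

$$H(\tau)\le1+\beta(\tau)\le4,\qquad\beta(\tau):=\min\Big\{3,\frac3{2\tau}\Big\}.\tag{6}$$

*Step 3: Equal levels.* The coordinates are independent, so the $n$-dimensional correlation measure is the product of the one-dimensional ones. We expand the product, letting $J$ be the set of coordinates in which the diagonal term is taken. By (6) and the spread property,

$$\mathbb EZ_k^2\le\sum_{J\subseteq[n]}4^{n-|J|}\,2^{-k|J|}\int_{\mathbb R^J}(\varphi^k_J)^2\le\sum_{J\subseteq[n]}4^{n-|J|}m_k=5^nm_k .$$

*Step 4: Different levels.* For $k<l$ there is no diagonal term. Numbers $\beta_i\in[0,3]$ satisfy $\prod_i(1+\beta_i)\le1+4^{n-1}\sum_i\beta_i$. Therefore

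$$\mathbb EZ_kZ_l\le m_km_l+4^{n-1}\sum_{i=1}^n\int\varphi^l(y)\int_{\mathbb R}\varphi^k_{\{i\}}(\xi)\,\beta(2^l|\xi-y_i|)\,d\xi\,dy .$$

Split the inner integral at $|\xi-y_i|=2^{-(k+l)/2}$. On the near part, $\varphi^k_{\{i\}}\le2^k$ and $\beta\le3$, which gives at most $6\cdot2^{-(l-k)/2}$. On the far part, $\beta\le\frac32\,2^{-(l-k)/2}$, and $\int\varphi^k_{\{i\}}\le1$. It follows that

$$\operatorname{Cov}(Z_k,Z_l)\le8n\,4^{n-1}\,2^{-(l-k)/2}\,m_l .$$

*Step 5: Conclusion.* Put $Z=\sum_{k\in K}Z_k$ and $m=\sum_{k\in K}m_k$. We may assume $m>0$. Since $\sum_{d\ge1}2^{-d/2}<\frac52$, Steps 3 and 4 give

$$\operatorname{Var}Z\le(5^n+10n4^n)\,m .$$

Chebyshev's inequality yields $\mathbb P(Z=0)\le\operatorname{Var}Z/m^2$. So (b) holds with $C_n=2^{n+1}(5^n+10n4^n)$. □

### 4.2 Termination with midpoints

We can now prove the main result.

**Theorem 7** *Let $P(B)$ be feasible with continuous data, and let $\ell$ be admissible.*

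*(a) If $\mathcal K=\infty$, then Algorithm 1 succeeds for almost every root box.*

*(b) If $\mathcal K<\infty$, then for almost every root box only finitely many tested midpoints are feasible. If also $\lambda(M^*)=0$, then Algorithm 1 fails for almost every root box.*

*Proof* We may restrict attention to regular root boxes.

(a) The series $\sum_k\kappa_k(S_{k+2})$ diverges. Apply Proposition 6(b) with $E_k=S_{k+2}$ and $K=\{k_1,\dots,k_2\}$, and let $k_2\to\infty$ for each $k_1$. It follows that, for almost every root box, $G_k$ meets $S_{k+2}$ for infinitely many $k$.

Take such a $k$, large enough for Lemma 4, and let $x\in G_k\cap S_{k+2}$. Since $x\in M\subseteq R$, the point $x$ is the midpoint of a box $X\in\mathcal T(R)\setminus\{R\}$ whose edges all exceed $2^{-k-1}$. As $\varrho(x)\le2^{-k-2}$, the box $X$ is critical by (2), and so is its parent. By Lemma 5(b) the parent is selected, so $x$ is tested. Thus infinitely many tested boxes have a feasible midpoint, and Lemma 5(b) gives success.

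(b) The series $\sum_k\kappa_k(S_{k-1})$ converges. By Proposition 6(a) and the Borel–Cantelli lemma, for almost every root box there are only finitely many $k$ for which some $G_k^\omega$ meets $S_{k-1}$. By Lemma 4 and (5), a feasible tested midpoint of large level $k$ lies in such an intersection. Each level has finitely many boxes, which proves the first claim.

Every midpoint of the tree has the form $(a_i+d_is_i)_{i\in[n]}$ for one of countably many dyadic vectors $d$. If $\lambda(M^*)=0$, Fubini's theorem shows that for almost every $(a,s)$ none of these points lies in $M^*$. Lemma 5(a) then gives failure. □

The hypothesis $\lambda(M^*)=0$ serves only to exclude that one of the finitely many feasible midpoints is exactly optimal.

### 4.3 Termination with random test points

Now replace the midpoint of each box $X\in\mathcal T(R)$ by a uniformly distributed point of $X$, chosen independently for different boxes.

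**Theorem 8** *Under the assumptions of Theorem 7, the following holds for almost every root box. If $\mathcal J=\infty$, the method with random test points succeeds with probability one. If $\mathcal J<\infty$ and $\lambda(M^*)=0$, it fails with probability one.*

*Proof* For a fixed regular root box, the family of tested boxes is deterministic. Put

$$\Sigma(R):=\sum_{X\text{ tested}}\frac{\lambda(M\cap X)}{\lambda(X)}.$$

By the two Borel–Cantelli lemmas, the number of feasible test points is almost surely infinite if $\Sigma(R)=\infty$, and almost surely finite otherwise. If $\lambda(M^*)=0$, almost surely no test point is optimal. By Lemma 5 it remains to show that, for almost every $R$, the sum $\Sigma(R)$ diverges exactly when $\mathcal J$ does.

By Lemma 4 and (5), the tested boxes of a large level $k$ contribute at most $8^n2^{kn}\lambda(S_{k-1})$. In view of (4), $\mathcal J<\infty$ therefore implies $\Sigma(R)<\infty$.

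Let $\mathcal J=\infty$ and fix $c\in\mathbb N$. The numbers $b_k:=2^{kn}\lambda(S_{k+c})$ have an infinite sum. Let $S_k'$ consist of those points of $S_{k+c}$ within distance $2^{-k-c}$ of a cell boundary of the $(k,0)$-grid, and put $b_k':=2^{kn}\lambda(S_k')$. Since the spacings exceed $2^{-k-1}$,

$$0\le b_k'\le b_k,\qquad\mathbb Eb_k'\le4n2^{-c}b_k .$$

By (2), each point of $S_{k+c}\setminus S_k'$ lies in a critical cell. For large $k$ this cell is tested, and its volume is at most $2^{-kn}$. Hence $\Sigma(R)<\infty$ implies $\sum_k(b_k-b_k')<\infty$.

On the latter event, $\sum_{k\le N}b_k'/\sum_{k\le N}b_k\to1$ as $N\to\infty$. By Fatou's lemma the event has probability at most $4n2^{-c}$. The intersection of these events over all $c$ is therefore a null set, and $\Sigma(R)=\infty$ for almost every $R$. □

**Remark 1** Under both hypotheses of Lemma 2, the condition $\mathcal J=\infty$ reads $\int_M(f-v^*)^{-n}dx=\infty$. This is the limit $\varepsilon=0$ of the integral $\int(f-v^*+\varepsilon)^{-n}dx$, which governs the cost of certified Lipschitz optimization [1]. For such bounds, the quantity that makes certification expensive also makes the upper bounds converge.

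## 5 Discussion of the criteria

The quantities $\mathcal K$ and $\mathcal J$ depend on the bounding procedure. We now identify the property of the feasible set that makes them infinite for all procedures. For $x^*\in M$ consider the condition

$$\int_M\frac{dx}{\|x-x^*\|^n}=\infty.\tag{W}$$

**Corollary 9**

*(a) If (W) holds at every $x^*\in M^*$, then $\mathcal K=\mathcal J=\infty$ for every admissible $\ell$.*

*(b) If (W) is violated at some $x^*\in M^*$, then $\mathcal K$ and $\mathcal J$ are finite for some admissible $\ell$. If, moreover, $f$ is Lipschitz and $f(x)-v^*\ge c\|x-x^*\|$ on $M$ for some $c>0$, they are finite for every admissible $\ell$ satisfying (3).*

*Consequently, if $\lambda(M^*)=0$, then (W) holds at all minimizers if and only if, for each admissible $\ell$, Algorithm 1 succeeds for almost every root box.*

*Proof* (a) By Lemma 1 there is $z\in M^*$ with $\varrho(x)\le\|x-z\|$. So $S_k$ contains $M\cap Q(z,2^{-k-1})$, and Lemma 3 gives

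$$\kappa_k(S_k)\ge2^{kn}\lambda\big(M\cap Q(z,2^{-k-1})\big).$$

By (4) and (W), the sum of these terms diverges.

(b) For $X\subseteq B$, put $\ell(X)=v^*-w(X)$ if $x^*\in X$, and $\ell(X)=\inf_{M\cap X}f$ otherwise. This procedure is valid and monotone. It is convergent, since it differs from the exact bound by at most $w(X)$. It is not eventually tight, and only boxes containing $x^*$ are critical. Hence $\varrho(x)\ge\|x-x^*\|$, which gives $\mathcal J<\infty$ and thus $\mathcal K<\infty$. Under the additional hypotheses, Lemma 2 gives the same lower bound on $\varrho$ over $M$, up to a constant.

The last statement follows from Theorem 7. □

Condition (W) holds if $M$ contains a truncated open cone with vertex $x^*$. This covers convex sets with nonempty interior, and differentiable constraints that satisfy MFCQ. It also allows some cusps. For $\gamma>0$, the closure of

$$\{x\in\mathbb R^2\mid 0<x_1\le\tfrac12,\ |x_2|\le x_1|\ln x_1|^{-\gamma}\}$$

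satisfies (W) at the origin exactly when $\gamma\le1$.

For smooth constraints, (W) can be read off from the leading Taylor terms. In the next result the bounds of $B$ are counted among the constraints $g_i$.

**Proposition 10** *Let $x^*\in M$ and $\alpha>0$. Suppose that every constraint active at $x^*$ satisfies*

$$g_i(x^*+y)=h_i(y)+O(\|y\|^{d_i+\alpha})\qquad(y\to0,\ x^*+y\in B)$$

*with a nonzero homogeneous polynomial $h_i$ of degree $d_i\ge1$. Then (W) holds at $x^*$ if and only if there is a direction $y$ with $h_i(y)<0$ for all active $i$.*

*In particular, if the active constraints are $C^2$ and have nonzero gradients at $x^*$, then (W) is equivalent to MFCQ.*

*Proof* We use polar coordinates $x=x^*+\tau y$, with $y$ on the Euclidean unit sphere. Up to bounded factors, the measure in (W) becomes $\tau^{-1}d\tau\,dy$.

If a direction as stated exists, all $h_i$ are uniformly negative on a relatively open subset $U$ of the sphere. Then $x^*+\tau y\in M$ for $y\in U$ and all $\tau$ below a common positive threshold. So (W) holds.

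Otherwise, each unit vector $y$ has an active index $i$ with $h_i(y)\ge0$. There are $C,\tau_0>0$, independent of $y$, such that $x^*+\tau y\in M$ and $0<\tau\le\tau_0$ imply $|h_i(y)|\le C\tau^\alpha$ for this index. The part of the integral with $\tau\le\tau_0$ is therefore bounded by a multiple of

$$\sum_{i\text{ active}}\int\max\Big\{0,\ \ln\frac{C\tau_0^\alpha}{|h_i(y)|}\Big\}\,dy .$$

For a nonzero polynomial $h$, the function $\ln|h|$ is locally integrable. By homogeneity, $\ln|h_i|$ is integrable on the sphere. So (W) is violated. □

**Remark 2** In [12, Example 2], the active gradients at the unique minimizer are $(-2\sqrt[4]2,\,10)$ and $(0,-1)$. They are linearly independent, so (W) holds. For each admissible $\ell$, normal selection alone therefore solves that example for almost every root box.

## 6 Illustrative examples

When (W) is violated, the outcome depends on the bounds, the coordinates and the test points. The following family shows all three effects.

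**Example 1** For integers $p,q\ge1$ and $\sigma\in\{0,1\}$, consider

$$\min\ x_1^q\quad\text{s.t.}\quad\pm(x_2-\sigma x_1)-x_1^p\le0,\qquad x\in[0,1]\times[-1,2].$$

The two values of $\sigma$ describe the same feasible set and objective in sheared coordinates. The origin is the only minimizer, and it is the limit of the Slater points $(\xi,\sigma\xi)$. Thus every instance satisfies the Slater assumption of [12].

For a sub-box $X$ that meets $M$, with lower corner $\underline x$ and edge lengths $w_1,w_2$, let

$$\ell_1(X)=\underline x_1^{\,q},\qquad\ell_2(X)=f(\operatorname{mid}X)-q(w_1+w_2).$$

Both are set to $+\infty$ on all other boxes. The first is the interval bound, and the second is a weaker Lipschitz bound. Both are admissible, since $f$ is $q$-Lipschitz in $x_1$. Table 1 gives the outcomes.

**Table 1** Conditions for almost sure success in Example 1. In all other cases the method fails almost surely.

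| Bound | Midpoints, $\sigma=0$ | Midpoints, $\sigma=1$ | Random points, either $\sigma$ |
|---|---|---|---|
| $\ell_1$ | $p=1$ | $p=1$ | $p=1$ |
| $\ell_2$ | $p\le q$ | $p\le2q-1$ | $p\le2q-1$ |

*First row.* The procedure $\ell_1$ is eventually tight, and $\varrho(x)=x_1$ on $M$. Hence $\mathcal J=2\int_0^1\xi^{p-2}d\xi$ is finite for $p\ge2$. For $p=1$ the feasible set is a triangle, so (W) holds.

*Second row.* The procedure $\ell_2$ satisfies both hypotheses of Lemma 2, with $C=2q$ and $c=q/2$. So $\varrho$ is comparable to $x_1^q$ on $M$, and $\mathcal J=\infty$ exactly when $p\le2q-1$. This settles the last column, and it gives $\mathcal K<\infty$ for $p>2q-1$.

In the remaining cases we may replace $S_k$ by $T_k=\{x\in M\mid x_1\le\xi\}$, where $\xi=2^{-k/q}$.

- Let $\sigma=0$ and $p>q$. Covering $T_k$ by the strip $|x_2|\le\xi^p$ gives $\kappa_k(T_k)\le2\cdot2^{k(1-p/q)}$, which is summable.
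- Let $\sigma=0$ and $p\le q$. Then $T_k$ contains the square with lower corner $(\xi/2,0)$ and width $2^{-k-q}$. Lemma 3 gives $\kappa_k(T_k)\ge4^{-q}$.
- Let $\sigma=1$ and $p\le2q-1$. Then $T_k$ contains the parallelogram
  $$\{\xi/2\le x_1\le\xi,\ \ 0\le x_2-x_1\le(\xi/2)^{2q-1}\}.$$
  Its area is $4^{-k-q}$, and its horizontal and vertical sections have length at most $2^{-k}$. So $4^k$ times its indicator function is $k$-spread, and again $\kappa_k(T_k)\ge4^{-q}$.

The case $p=3$, $q=2$ is instructive. With $\ell_2$ and $\sigma=0$, midpoints fail almost surely. A shear of the coordinates restores termination, and so does a switch to random test points. Replacing $\ell_2$ by the tighter bound $\ell_1$ destroys termination in both cases.

## 7 Conclusions

For admissible bounds and a null set of minimizers, the series $\mathcal K$ decides whether Algorithm 1 succeeds for almost every root box. Under MFCQ at all minimizers, it suffices to enlarge the initial box once, by $2n$ margins drawn from an absolutely continuous distribution. Under the weaker Slater assumption of [12] this does not suffice, as Example 1 shows. Restricted selection therefore removes two different obstacles. One is the alignment of a minimizer with the grid, which randomization also removes. The other is the thinness of the feasible set, which a random root box does not overcome.

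Our statements concern exact arithmetic and termination, and they make no claim about running times. The proofs use a subdivision tree that is fixed in advance. They do not cover bounds tightening or branching at solutions of relaxations.

## Appendix A Why the root box has to be generic

In this appendix $f(x)=x_1$, and $\ell$ is any admissible procedure with $\ell(X)\ge\min_Xf$ for $X\subseteq B$. This includes interval bounds and exact bounds. Every selected box then contains a point with $x_1\le v^*$. Hence

$$x_1\le v^*+2^{1-k}\quad\text{for all points }x\text{ of tested boxes of level }k.\tag{A1}$$

All problems below satisfy (W) and the Slater assumption of [12]. The first example uses the mechanism of [12, Example 2] to show that a single fixed face of the root box can cause failure.

**Example 2** Let $B=[0,1]^2$, with the constraint $16x_2\le x_1-\frac12$, and let $R$ be any root box with $a_2=0$. By Lemma 4, the midpoint of a box of large level $k$ satisfies $x_2>2^{-k-3}$. If the box is tested, (A1) shows that this midpoint is infeasible. The minimizer $(\frac12,0)$ is not a midpoint. By Lemma 5(a), the method fails for every such $R$.

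Random translation without random edge lengths does not suffice either. The construction is in the spirit of the counterexample of Duffin and Schaeffer [5].

**Example 3** Let $n=1$, $B=[0,\frac14]$ and $R=[a,a+1]$ with $a\in(-\frac34,0)$. For $j\ge1$ put

$$L_j=2^{j+1}+2,\qquad A_j=2^{-L_j}\big(\mathbb Z+[0,2^{-j}]\big),\qquad M_j=A_j\cap\big[2^{-2^{j+1}},2^{-2^j}\big].$$

The compact set $M=\{0\}\cup\bigcup_jM_j$ is the feasible set of the constraint

$$g(x)=\operatorname{dist}(x,M)-\operatorname{dist}(x,\mathbb R\setminus M)\le0.$$

The set $A_j$ takes the left fraction $2^{-j}$ of each of its periods, and $1/x$ is decreasing. Therefore $\int_{M_j}dx/x\ge2^{-j}\cdot2^j\ln2$, and (W) holds at $0$.

Suppose that a tested interval of length $2^{-k}$ has its midpoint $x$ in $M_j$. By (A1), $k+1\le L_j$. Hence $x-a\in2^{-L_j}\mathbb Z$, and so $a\in A_j$. Since $\lambda(A_j\cap[-1,0])=2^{-j}$, almost every $a$ lies in only finitely many $A_j$. For such $a$, only finitely many tested midpoints are feasible. The minimizer $0$ can be a midpoint only for dyadic $a$. So the method fails for almost every $a$.

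Finally, no choice of a root box and of boundedly many test points per box works for all problems at once. The proof adapts the nested-interval construction known for lacunary sequences [15].

**Proposition 11** *Let $B=[0,1]^2$. Fix a root box $R$, a number $N$, and for each $X\in\mathcal T(R)$ a set $Y(X)\subset X$ of at most $N$ test points. Then there are $c\in(0,1)$ and $\eta>0$ such that the method with these test points fails on*

$$\min\ x_1\quad\text{s.t.}\quad|x_2-c|\le\eta\,(x_1-\tfrac12),\qquad x\in B,$$

*for every admissible $\ell$ with $\ell(X)\ge\min_Xf$ on the sub-boxes of $B$. The unique minimizer $(\frac12,c)$ lies in the interior of $B$, and the two active gradients are linearly independent.*

*Proof* Let $D_k$ be the set of second coordinates of all points $y\in Y(X)$ such that $X$ has level $k$ and $0\le y_1-\frac12\le2^{1-k}$. For large $k$, Lemma 4 shows that the boxes of level $k$ belong to four grids with spacings larger than $2^{-k-2}$. So there are $k_0\ge1$ and $N'$ such that, for $k\ge k_0$, each interval of length $2^{1-k}$ contains at most $N'$ points of $D_k$.

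Choose an integer $m\ge k_0$ with $2mN'+2\le2^m$, and put $\eta=2^{-2m-3}$. For $d\in D_k$, call $[d-\eta2^{1-k},\,d+\eta2^{1-k}]$ a *forbidden interval of level $k$*.

We construct nested closed intervals $I_j$ of length $2^{-(j+1)m}$, starting from any $I_1\subset(0,1)$ of length $2^{-2m}$. Divide $I_j$ into $2^m$ equal closed pieces, and consider a level $k$ with $jm\le k<(j+1)m$. The forbidden intervals of this level that meet $I_j$ have their centers in an interval of length $2^{1-k}$, so there are at most $N'$ of them. Each is shorter than a piece and thus meets at most two pieces. Hence at least two pieces avoid all forbidden intervals of these $m$ levels, and either may serve as $I_{j+1}$.

The construction yields uncountably many points $c$ that lie in no forbidden interval of level $k\ge m$. Choose one that is not the second coordinate of any test point. Then no test point is optimal.

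If a tested box of level $k\ge m$ had a feasible test point $y$, then (A1) would give $y_2\in D_k$ and $|y_2-c|\le\eta2^{1-k}$. This contradicts the choice of $c$. So only finitely many test points of tested boxes are feasible, and the method fails by Lemma 5(a). □
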